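# Costly Correlation in KL-Regularized General-Sum Games: A Sharp Tractability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In the regularized games of Chen and Zhang (2026a), each player pays a KL penalty of weight $1/\eta$ on her marginal policy and pays nothing for correlating with the others. We ask how high a price $\lambda$ can be put on correlation before equilibrium becomes intractable. Price zero gives coarse correlated equilibrium, and infinite price gives Nash equilibrium. For a class of correlation measures that includes posterior variance, the threshold is exactly $2/\eta$. Decentralized mirror descent succeeds at every price up to and including $2/\eta$, and the problem is PPAD-hard at every higher price. For mutual information, we locate the threshold within an additive $2/3$ and show that the threshold for no-regret learning is exactly $2/(\eta+\eta\coth\eta-1)$. Below these prices, the algorithm learns from offline data at rate $\tilde{\mathcal O}(1/n+1/T)$ without pessimism.

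## 1 Introduction

Offline multi-agent learning seeks stable joint policies from logged interactions. In general-sum games the choice of solution concept determines whether this is computationally feasible. A Nash equilibrium (NE) allows no correlation between players and is PPAD-hard to find (Daskalakis et al., 2009). A coarse correlated equilibrium (CCE) allows arbitrary correlation and is reached by no-regret learning.

Chen and Zhang (2026a) study both concepts under KL regularization. Their algorithm GANE learns an NE at rate $\tilde{\mathcal O}(1/n)$ using an equilibrium oracle. Their algorithm GAMD learns a CCE efficiently at rate $\tilde{\mathcal O}(1/\sqrt n+1/T)$. They attribute the slower rate to the mismatch between a joint policy $\pi$ and the product $\pi_i\times\pi_{-i}$.

Their regularizer does not see this mismatch, because it depends only on the marginal $\pi_i$. A player pays for departing from her reference policy on average, but she may follow a correlation device for free. This suggests a question:

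> *If each player must also pay for her correlation with the others, up to what price can an equilibrium still be computed?*

Two answers look plausible. Any positive price might restore hardness, since the equilibrium constraints then push toward independence. Or the limit might be $1/\eta$, the price already charged per nat of divergence. We show that the threshold is twice the latter.

1. **An Exact Threshold.** For every *balanced* correlation measure (Section 3) and every $\eta>0$, an $\epsilon$-equilibrium is computable in $\mathcal O(\eta^2/\epsilon^2)$ rounds if $\lambda\le 2/\eta$. If $\lambda>2/\eta$, the problem is PPAD-hard for a constant $\epsilon$, even in two-action graphical games.
2. **Mutual Information.** When correlation is measured in nats, hardness holds above $2/\eta$ and the algorithm works up to $\lambda_I=2/(\eta+\eta\coth\eta-1)>2/\eta-2/3$. No learning rule can exceed $\lambda_I$ against arbitrary opponents. For general algorithms, the interval $(\lambda_I,2/\eta]$ remains open.
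3. **Accuracy Above the Threshold.** When $\alpha=1-2/(\eta\lambda)\ge\eta$, the best per-player gap attainable in polynomial time is $\Theta(\eta\alpha^2)$, unless $\mathrm{PPAD}\subseteq\mathrm{FP}$.
4. **Offline Learning.** Strictly below the critical price, the algorithm attains the $\tilde{\mathcal O}(1/n)$ rate of GANE without an oracle.

**Organization.** Sections 2 and 3 define the model and the correlation measures. Section 4 gives the algorithm and its guarantees, and Section 5 gives the lower bounds. Sections 6–8 cover related work, open questions and conclusions. Complete proofs are in Appendix A.

| Method | Price | Guarantee | Computation |
|---|---|---|---|
| GANE (Chen and Zhang, 2026a) | any | $\tilde{\mathcal O}(1/n)$ | NE oracle |
| GAMD (Chen and Zhang, 2026a) | $0$ | $\tilde{\mathcal O}(1/\sqrt n+1/T)$ | polynomial |
| **Theorem 4.4** | $\lambda<\lambda_C$ | $\tilde{\mathcal O}(1/n+1/T)$ | polynomial |
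| **Theorem 4.3** | $\lambda\le\lambda_C$ | $\mathcal O(1/\sqrt T)$, known rewards | polynomial |
| **Theorem 5.1** | $\lambda>2/\eta$ | constant gap, known rewards | PPAD-hard |

*Table 1. Guarantees with $n$ samples and $T$ rounds. The critical price $\lambda_C$ is $2/\eta$ for balanced measures and $\lambda_I$ for mutual information.*

## 2 Problem Formulation

There are $m$ players with finite action sets $\mathcal A_i$, contexts $x\sim\rho$, and rewards $r_i^\star(x,\boldsymbol a)\in[0,1]$. A joint policy $\pi$ has marginals $\pi_i$ and $\pi_{-i}$. Each player has a reference policy $\pi_i^{\rm ref}$ of full support. We omit $x$ when it is fixed. The computational statements concern a single context.

### 2.1 KL-Regularized Objectives

Following Chen and Zhang (2026a), for $\eta>0$ let

$$V_i^\pi=\mathbb E_\pi[r_i^\star]-\eta^{-1}\mathrm{KL}(\pi_i\|\pi_i^{\rm ref}),\qquad V_i^{\dagger,\pi_{-i}}=\max_q V_i^{q\times\pi_{-i}}.$$

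Call a policy $q$ *anchored* if $q\propto\pi_i^{\rm ref}e^{\theta}$ for some $\theta\in[0,\eta]^{\mathcal A_i}$. The best response $\pi_i^\dagger$ is anchored, with $\theta(a_i)=\eta\,\mathbb E_{\pi_{-i}}r_i^\star(a_i,\cdot)$.

### 2.2 Target Equilibria

Let $C_i(\pi)\ge0$ measure the dependence between $a_i$ and $\boldsymbol a_{-i}$, and suppose it vanishes exactly when they are independent. A player who follows $\pi$ pays $\lambda C_i(\pi)$. A player who deviates acts independently and pays nothing. The *priced gaps* are

$$g_i^\lambda(\pi)=V_i^{\dagger,\pi_{-i}}-V_i^\pi+\lambda C_i(\pi),\qquad \mathrm{Gap}_\lambda(\pi)=\sum_{i=1}^m\mathbb E_{x\sim\rho}\,g_i^\lambda(\pi).$$

We call $\pi$ an *$\epsilon$-equilibrium at price $\lambda$* if $\max_i g_i^\lambda(\pi)\le\epsilon$.

At $\lambda=0$, the total gap is the CCE exploitability of Chen and Zhang. At $\lambda=\infty$, every player must be independent of the rest, so the equilibria are the regularized NE. A regularized NE is an equilibrium at every price, so equilibria always exist.

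The Gibbs variational principle gives

$$\eta g_i^\lambda(\pi)=\mathrm{KL}(\pi_i\|\pi_i^\dagger)-\eta\big(\mathbb E_\pi r_i^\star-\mathbb E_{\pi_i\times\pi_{-i}}r_i^\star\big)+\eta\lambda C_i(\pi).\tag{1}$$

In equilibrium, a player's gain from correlation must therefore cover both her fee and the distortion of her marginal.

### 2.3 Offline Learning Model

For the offline result we keep the assumptions of Chen and Zhang (2026a). The data are $n$ i.i.d. pairs $(x,\boldsymbol a)\sim\mu$, with rewards observed under independent, centered, $1$-sub-Gaussian noise. Each $r_i^\star$ lies in a known class $\mathcal Q_i$ of at most $|\mathcal Q|$ functions with values in $[0,1]$.

**Assumption 2.1** (Reference-anchored coverage; Chen and Zhang, 2026b). For every player $i$ and policy $\pi_i'$,
$$\rho(x)\,\pi_i'(a_i|x)\,\pi_{-i}^{\rm ref}(\boldsymbol a_{-i}|x)\le C_{\rm uni}\,\mu(x,\boldsymbol a).$$

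Let $\hat Q_i$ be the least-squares estimate and let $\mathcal Z_i=\hat Q_i-r_i^\star$. The standard finite-class bound, also used by Chen and Zhang (2026a), gives a universal constant $c_0$ such that, with probability at least $1-\delta$,

$$\mathbb E_\mu\mathcal Z_i^2\le c_0\log(2m|\mathcal Q|/\delta)/n\qquad\text{for all }i.\tag{2}$$

## 3 Measures of Correlation

Let $p_i=\pi(\cdot\mid\boldsymbol a_{-i})$ be the conditional law of $a_i$. It is a random vector with mean $\pi_i$. Define

$$B_i=\mathbb E\|p_i-\pi_i\|_2^2,\qquad I_i=\mathbb E\,\mathrm{KL}(p_i\|\pi_i),\qquad U_i=\min_q\mathbb E\,\mathrm{KL}(q\|p_i).$$

The *posterior variance* $B_i$ is the improvement in Brier score from using the others' actions to predict $a_i$. The quantity $I_i$ is the mutual information $I(a_i;\boldsymbol a_{-i})$. The quantity $U_i$ is its reversed counterpart, the *umlaut information* of Girardi et al. (2025).

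Pinsker's inequality gives $\mathrm{KL}(p\|q)\ge\frac12\|p-q\|_1^2\ge\|p-q\|_2^2$. Since the mean minimizes squared Euclidean error, $B_i\le\min\{I_i,U_i\}$.

**Definition 3.1.** A measure $C$ is *balanced* if $B_i\le C_i\le\frac12(I_i+U_i)$ for every joint policy and every player.

Posterior variance and the symmetrized information $\frac12(I_i+U_i)$ are both balanced. From now on, $C$ is either balanced or equal to $I$. Its *critical price* is

$$\lambda_C=\frac2\eta\quad\text{if $C$ is balanced},\qquad\quad \lambda_I=\frac{2}{\eta+\eta\coth\eta-1}.$$

Since $1<\eta\coth\eta<1+\min\{\eta,\eta^2/3\}$,

$$\max\Big\{\frac1\eta,\ \frac2\eta-\frac2{3+\eta}\Big\}<\lambda_I<\frac2\eta.\tag{3}$$

In particular, the ratio of the two critical prices tends to one as $\eta\to0$.

## 4 Tractable Equilibria up to the Critical Price

We use the update of GAMD with longer steps. GAMD itself corresponds to $\gamma_t=1/t$.

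> **Algorithm 1: Long-Step Anchored Mirror Descent**
>
> **Input:** rewards $\hat Q_i$ (known or estimated), horizon $T$, and steps $\gamma_t=1/(b+\sigma t)$ with $b\ge1$ and $0\le\sigma\le\frac12$.
>
> 1. Set $\theta_i^1=0$ for every player.
> 2. For $t=1,\dots,T$, every player $i$:
>    - plays $\pi_i^t\propto\pi_i^{\rm ref}\exp(\theta_i^t)$;
>    - evaluates $Q_i^t(a_i)=\mathbb E_{\pi_{-i}^t}\hat Q_i(a_i,\cdot)$;
>    - updates $\theta_i^{t+1}=(1-\gamma_t)\theta_i^t+\gamma_t\eta Q_i^t$.
>
> **Output:** $\bar\pi=\frac1T\sum_t\prod_i\pi_i^t$.

All iterates are anchored. Each round takes polynomial time whenever expected rewards under product policies can be evaluated in polynomial time.

### 4.1 The Regret Surplus

Fix a player, and let $\mathbb E_t$ denote the uniform average over rounds. Define

$$J=\mathbb E_t\mathrm{KL}(\pi_i^t\|\bar\pi_i),\qquad K(q)=\mathbb E_t\mathrm{KL}(q\|\pi_i^t),$$
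$$D(q)=\mathrm{KL}(q\|\pi_i^{\rm ref})-\mathrm{KL}(\bar\pi_i\|\pi_i^{\rm ref}).$$

**Lemma 4.1** (Surplus). For every sequence $Q_i^t\in[0,1]^{\mathcal A_i}$ and every policy $q$,

$$\eta\,\mathbb E_t\langle Q_i^t,q-\pi_i^t\rangle-D(q)\le\frac{b\,\mathrm{KL}(q\|\pi_i^{\rm ref})}{T}+\frac{\eta^2}{2}\mathbb E_t\gamma_t-J-(1-\sigma)K(q).$$

The left side is $\eta$ times the gain from deviating to $q$. The two negative terms explain the factor two in the threshold. The term $J$ appears because only the marginal is regularized. The term $K(q)$ comes from the curvature of the regularizer. The schedule $1/t$ spends this second term on reducing regret, while longer steps preserve it.

**Lemma 4.2** (The surplus covers the fee). For every anchored $q$,
$$J+K(q)\ge\eta\lambda_C\,C_i(\bar\pi).$$
Moreover, $I_i(\bar\pi)\le J$ and $K(q)\ge(\eta\lambda_I-1)\big(J+\mathrm{KL}(\bar\pi_i\|q)\big)$.

### 4.2 Theoretical Guarantees

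**Theorem 4.3.** Suppose rewards are known and $\lambda\le\lambda_C$. With $\gamma_t=1/(2\sqrt T)$, Algorithm 1 satisfies

$$\max_i g_i^\lambda(\bar\pi)\le\frac{\eta}{2\sqrt T}.$$

The bound for player $i$ holds whatever policies the others use in each round.

**Theorem 4.4.** Suppose $0\le\lambda<\lambda_C$ and the assumptions of Section 2.3 hold. Run Algorithm 1 on the least-squares estimates with $b=1$ and $\sigma=\frac12(1-\lambda/\lambda_C)$. With probability at least $1-\delta$, every player satisfies

$$\mathbb E_{x\sim\rho}\big[g_i^\lambda(\bar\pi)\big]_+\le\frac{\eta}{1-\lambda/\lambda_C}\left(\frac{1+\log(1+T)}{T}+\frac{c_0\,e^{\eta(m-1)}C_{\rm uni}\log(2m|\mathcal Q|/\delta)}{n}\right).$$

Summing over players bounds $\mathrm{Gap}_\lambda(\bar\pi)$. Because the theorem controls positive parts, it does not rely on cancellation between players or contexts.

### 4.3 Proof Sketch of Theorems 4.3 and 4.4

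Apply Lemma 4.1 to the true best response. With constant steps, the full surplus $J+K(q)$ remains, and Lemma 4.2 shows that it pays the critical price. At a lower price, part of $K(q)$ is left over. This remainder absorbs the first-order estimation error, leaving only squared regression errors. Details are in Appendices A.1–A.3.

## 5 Hardness Above the Critical Price

### 5.1 Lower Bounds

**Theorem 5.1.** Fix rationals $\eta>0$ and $\lambda>2/\eta$, and put $\alpha=1-2/(\eta\lambda)$. Let $C$ be any measure with $C_i\ge B_i$. The following problems are PPAD-hard for two-action games with uniform reference policies and known rewards.

**(a)** Find $\pi$ with
$$\max_i g_i^\lambda(\pi)\le10^{-7}\alpha^2\min\{\eta,\alpha/\eta\}$$
in a game where each reward depends on a constant number of players.

**(b)** For any fixed $\zeta\in(0,1)$, find $\pi$ with $\mathrm{Gap}_\lambda(\pi)\le m^{1-\zeta}$ in a game where expected rewards under product policies are computable in polynomial time.

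The reductions use only the one-player marginals of $\pi$, to inverse-polynomial accuracy.

The theorem thus places no restriction on the support of $\pi$ or its number of product components. Part (b) covers the signed total gap, in which one player's surplus can offset another's loss. Together, Theorems 4.3 and 5.1 show that **for every balanced measure and every fixed $\eta>0$, the threshold is exactly $2/\eta$**.

For mutual information, the smaller price $\lambda_I$ is the exact limit of regret-based guarantees.

**Theorem 5.2.** Let $C=I$ and $\lambda>\lambda_I$. There are a $2\times3$ game, a reference policy and a constant $\epsilon_0>0$ with the following property. For every learning rule of player 1 and infinitely many horizons $T$, an opponent who observes her past policies can force $g_1^\lambda(\bar\pi)\ge\epsilon_0$ for the time-averaged joint policy $\bar\pi$.

We can also determine how the attainable accuracy degrades above the threshold.

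**Theorem 5.3.** Let $C\in\{B,I\}$, $\eta\le1$ and $\lambda>\lambda_I$. In $T$ rounds one can compute $\pi$ with

$$\max_i g_i^\lambda(\pi)\le\frac\eta2\Big(1-\frac{\lambda_I}{\lambda}\Big)^2+\frac{\eta}{\sqrt T}.$$

Consequently, if $\alpha=1-2/(\eta\lambda)\ge\eta$, then gap $\eta\alpha^2$ is attainable in polynomial time, while gap $10^{-7}\eta\alpha^2$ is PPAD-hard.

### 5.2 Proof Sketch of Theorem 5.1

We represent each variable of a hard fixed-point problem by the average action $X_v$ of a group of players. Each player is rewarded mainly for imitating her own group. A small perturbation of this reward encodes the hard problem.

Under any joint policy, imitation earns the group at most about $\mathrm{Var}(X_v)/\eta$ per player through correlation. However, $X_v$ can fluctuate only if the actions in the group predict one another. This costs at least about $\lambda\,\mathrm{Var}(X_v)/2$ per player.

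When $\lambda>2/\eta$, the cost exceeds the gain, so every group average is nearly deterministic. The means then solve the fixed-point problem. Appendix A.4 gives the details.

## 6 Related Work

**Offline Learning with KL Regularization.** The model and the form of Algorithm 1 come from Chen and Zhang (2026a). Their regret lemma, combined with convexity, would support prices up to $1/\eta$ for mutual information. Efficient fast rates have been proved for zero-sum games (Zhang et al., 2026) and, up to an additive bias, for $\alpha$-potential games (Chen and Zhang, 2026b). Theorem 4.4 needs neither structure, but its target is a priced equilibrium instead of an NE.

**Concepts Between CCE and NE.** The closest computational work restricts correlation in other ways. Mixtures of a fixed number of product distributions give PPAD-complete CCE problems already with three players (*On the Computation of Sparse Equilibria in Normal-Form Games*, 2026). Information-value-free correlated equilibria are PPAD-complete, while their coarse versions admit an FPTAS (Anagnostides and Zheng, 2026). Constant-expectation correlated equilibria are PPAD-hard (Anagnostides et al., 2026). These works impose structural constraints. We allow every joint distribution and vary a continuous price.

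**Negative Regret.** Anagnostides et al. (2022) show that optimistic mirror descent in bimatrix games approaches either an NE or a CCE with strictly negative gaps. Our surplus comes from the regularizer, and we compare it with the amount of correlation used. Lemma 4.1 is the usual strongly convex telescoping argument (Hazan et al., 2007) with the negative terms retained. With constant steps it controls linearized regret, which underlies the expected variational inequalities of Zhang et al. (2025).

**Information Costs.** Mutual information is the standard cost in rational inattention (Sims, 2003). Denti (2023) studies games in which players acquire information about each other's information. His players choose what to learn, whereas ours only accept or decline a correlation device.

**Borrowed Tools.** We reduce from Pure-Circuit (Deligkas et al., 2022). Replacing a variable by a population follows Azrieli and Shmaya (2013), and averaging a map with the identity is the classical Krasnoselskii–Mann device. The comparison of the two directions of KL in Lemma 4.2 is known (Sason and Verdú, 2016), and we include a short proof.

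## 7 Discussion

We have not determined the exact threshold for general algorithms under mutual information. It lies between $\lambda_I$ and $2/\eta$. Theorem 5.2 shows that any algorithm passing $\lambda_I$ must use more than a guarantee against arbitrary opponents.

Our hard instances have many players, and the threshold could be higher when their number is fixed. Finally, the bound in Theorem 4.4 diverges as $\lambda\uparrow\lambda_C$. We do not know whether an efficient learner attains rate $1/n$ at the critical price itself.

## 8 Conclusion

In KL-regularized games, equilibrium remains tractable when players pay for correlation. The regularizer produces a surplus that covers a price of $2/\eta$ for every balanced measure, and every higher price makes the problem PPAD-hard. At lower prices, the unused surplus absorbs estimation error and gives fast offline rates.

## References

- Anagnostides, I., Daskalakis, C., Farina, G., Golowich, N., Sandholm, T., and Zhang, B. H. (2026). Normal-form correlation in Markov games. arXiv:2610.03621.
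- Anagnostides, I., Farina, G., Panageas, I., and Sandholm, T. (2022). Optimistic mirror descent either converges to Nash or to strong coarse correlated equilibria in bimatrix games. *NeurIPS*.
- Anagnostides, I. and Zheng, W. (2026). Algorithmic collusion and the complexity of information-value-free equilibria. arXiv:2609.22757.
- Azrieli, Y. and Shmaya, E. (2013). Lipschitz games. *Mathematics of Operations Research*.
- Chen, C. and Zhang, Y. (2026a). Pessimism-free offline learning in general-sum games via KL regularization. arXiv:2605.00264.
- Chen, C. and Zhang, Y. (2026b). Fast rates in α-potential games via regularized mirror descent. arXiv:2605.00268.
- Daskalakis, C., Goldberg, P. W., and Papadimitriou, C. H. (2009). The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*.
- Deligkas, A., Fearnley, J., Hollender, A., and Melissourgos, T. (2022). Pure-Circuit: Strong inapproximability for PPAD. *FOCS*. arXiv:2209.15149.
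- Denti, T. (2023). Unrestricted information acquisition. *Theoretical Economics*, 18:1101–1140.
- Girardi, F., Oufkir, A., Regula, B., Tomamichel, M., Berta, M., and Lami, L. (2025). Umlaut information. arXiv:2503.18910.
- Hazan, E., Agarwal, A., and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*.
- *On the Computation of Sparse Equilibria in Normal-Form Games* (2026). arXiv:2612.12219.
- Sason, I. and Verdú, S. (2016). f-divergence inequalities. *IEEE Transactions on Information Theory*.
- Sims, C. A. (2003). Implications of rational inattention. *Journal of Monetary Economics*.
- Zhang, B. H., Anagnostides, I., Tewolde, E., Berker, R. E., Farina, G., Conitzer, V., and Sandholm, T. (2025). Expected variational inequalities. arXiv:2502.18605.
- Zhang, Y., Chen, C., and Jiang, N. (2026). Beyond pessimism: Offline learning in KL-regularized games. arXiv:2604.06738.

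## Appendix A: Proofs

### A.1 Proof of Lemma 4.1

Drop the player index. Put $d^t=\eta Q^t-\theta^t\in[-\eta,\eta]^{\mathcal A}$ and $K_t=\mathrm{KL}(q\|\pi^t)$. Since $\pi^{t+1}\propto\pi^te^{\gamma_td^t}$, Hoeffding's lemma gives

$$K_t-K_{t+1}=\gamma_t\langle d^t,q\rangle-\log\mathbb E_{\pi^t}e^{\gamma_td^t}\ge\gamma_t\langle d^t,q-\pi^t\rangle-\frac{\gamma_t^2\eta^2}{2}.$$

Multiply by $1/\gamma_t=b+\sigma t$ and sum by parts:

$$\sum_{t=1}^T\langle d^t,q-\pi^t\rangle\le bK_1+\sigma\sum_{t=1}^TK_t+\frac{\eta^2}{2}\sum_{t=1}^T\gamma_t.\tag{4}$$

The vectors $\log(\pi^t/\pi^{\rm ref})$ and $\theta^t$ differ by a constant. Hence

$$\eta\langle Q^t,q-\pi^t\rangle-\mathrm{KL}(q\|\pi^{\rm ref})+\mathrm{KL}(\pi^t\|\pi^{\rm ref})=\langle d^t,q-\pi^t\rangle-K_t.$$

Average over $t$ and use $\mathbb E_t\mathrm{KL}(\pi^t\|\pi^{\rm ref})=\mathrm{KL}(\bar\pi\|\pi^{\rm ref})+J$. Then apply (4), noting that $\pi^1=\pi^{\rm ref}$. ∎

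### A.2 Proof of Lemma 4.2

Sample $\bar\pi$ by first drawing $t$ uniformly. Given $t$, the actions $a_i$ and $\boldsymbol a_{-i}$ are independent, so $p_i=\mathbb E[\pi_i^t\mid\boldsymbol a_{-i}]$. Convexity of KL in each argument gives $I_i\le J$ and $U_i\le K(q)$. For balanced $C$, it follows that $J+K(q)\ge2C_i$.

For mutual information, let $p$ and $q$ be anchored. Then $s_a=\log(p_a/q_a)\le2\eta$, and

$$\mathrm{KL}(p\|q)=\sum_aq_a(s_ae^{s_a}-e^{s_a}+1)=\sum_aq_as_a^2\int_0^1ve^{s_av}\,dv,$$

$$\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)=\sum_aq_as_a(e^{s_a}-1)=\sum_aq_as_a^2\int_0^1e^{s_av}\,dv.$$

Let $M(s)=\int_0^1ve^{sv}dv\big/\int_0^1e^{sv}dv$. Its derivative is a variance, so $M$ is increasing. Direct integration gives

$$M(2\eta)=\frac1{1-e^{-2\eta}}-\frac1{2\eta}=\frac1{\eta\lambda_I}.$$

Comparing the two sums term by term yields $\mathrm{KL}(q\|p)\ge(\eta\lambda_I-1)\mathrm{KL}(p\|q)$. Take $p=\pi_i^t$ and average, using $\mathbb E_t\mathrm{KL}(\pi_i^t\|q)=J+\mathrm{KL}(\bar\pi_i\|q)$. This proves the stated bound on $K(q)$. Since $\eta\lambda_I>1$, we get $J+K(q)\ge\eta\lambda_IJ\ge\eta\lambda_II_i$. ∎

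### A.3 Proofs of Theorems 4.3 and 4.4

For an anchored policy $q\propto\pi_i^{\rm ref}e^\theta$, Hoeffding's lemma gives

$$\mathrm{KL}(q\|\pi_i^{\rm ref})=\log\mathbb E_qe^{-(\theta-\mathbb E_q\theta)}\le\frac{\eta^2}{8},\qquad\text{and likewise}\qquad\mathrm{KL}(\pi_i^{\rm ref}\|q)\le\frac{\eta^2}8.\tag{5}$$

Let $q$ be the true best response to $\bar\pi_{-i}$, and put $\xi^t(a_i)=\mathbb E_{\pi^t_{-i}}\mathcal Z_i(a_i,\cdot)$. By definition,

$$\eta g_i^\lambda(\bar\pi)=\eta\,\mathbb E_t\langle Q_i^t-\xi^t,q-\pi_i^t\rangle-D(q)+\eta\lambda C_i(\bar\pi).\tag{6}$$

**Known rewards.** Here $\xi^t=0$, $b=2\sqrt T$ and $\sigma=0$. Lemmas 4.1 and 4.2, with (5), give

$$\eta g_i^\lambda(\bar\pi)\le\frac{\eta^2}{4\sqrt T}+\frac{\eta^2}{4\sqrt T}-J-K(q)+\eta\lambda C_i(\bar\pi)\le\frac{\eta^2}{2\sqrt T}.$$

No property of the opponents' policies was used. This proves Theorem 4.3.

**Estimated rewards.** By Pinsker's inequality and the AM–GM inequality,

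$$\eta\langle\xi^t,\pi_i^t-q\rangle\le\sigma\,\mathrm{KL}(q\|\pi_i^t)+\frac{\eta^2}{2\sigma}\|\xi^t\|_\infty^2.$$

Lemma 4.2 gives $\eta\lambda C_i\le(1-2\sigma)(J+K(q))$. Also $\sum_t\gamma_t\le\sigma^{-1}\log(1+T)$. Substitute these bounds and Lemma 4.1 into (6). The multiples of $K(q)$ cancel, and the coefficient of $J$ is negative. Thus, at every context,

$$g_i^\lambda(\bar\pi)\le\frac{\eta}{2\sigma}\left(\frac{1+\log(1+T)}T+\mathbb E_t\|\xi^t\|_\infty^2\right).$$

The right side is nonnegative, so it also bounds the positive part of the gap.

The remaining change of measure is that of Chen and Zhang (2026a). Anchored policies satisfy $\pi_j^t\le e^\eta\pi_j^{\rm ref}$. Jensen's inequality and Assumption 2.1, applied to the maximizing action at each context, give

$$\mathbb E_x\|\xi^t\|_\infty^2\le e^{\eta(m-1)}\,\mathbb E_x\max_{a_i}\mathbb E_{\pi_{-i}^{\rm ref}}\mathcal Z_i^2\le e^{\eta(m-1)}C_{\rm uni}\,\mathbb E_\mu\mathcal Z_i^2.$$

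Now (2) proves Theorem 4.4. ∎

### A.4 Proof of Theorem 5.1

An instance of Pure-Circuit has $d$ nodes, each the output of exactly one gate. The three nodes of a gate are distinct. A solution assigns a value in $\{0,1,\bot\}$ to each node so that every gate is satisfied:

- **NOR** has two inputs and one output. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- **PURIFY** has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

**Step 1: A continuous encoding.** Let $[\cdot]_\tau$ denote clipping to $[-\tau,\tau]$. Let $v',v''$ be the inputs of the gate that outputs $v$, with $v'=v''$ for PURIFY. Define $H:\mathbb R^d\to[-1,1]^d$ as follows. For a NOR output, let $H_v(y)=[-2\max\{y_{v'},y_{v''}\}]_1$. For the two outputs of a PURIFY gate with input $u$, use $[4y_u+1]_1$ and $[4y_u-1]_1$. Then

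$$|H_v(y)-H_v(\tilde y)|\le2|y_{v'}-\tilde y_{v'}|+2|y_{v''}-\tilde y_{v''}|.\tag{7}$$

Decode $y_v\ge\frac12$ as $1$, $y_v\le-\frac12$ as $0$, and all other values as $\bot$. It suffices to find $y$ such that, for every $v$,

$$H_v(y)=1\ \Rightarrow\ y_v\ge\tfrac12,\qquad H_v(y)=-1\ \Rightarrow\ y_v\le-\tfrac12.\tag{8}$$

Indeed, whenever the decoded inputs force an output, $H_v(y)$ takes the corresponding value $\pm1$. For PURIFY, the first function also equals $1$ whenever $y_u\ge0$, and the second equals $-1$ whenever $y_u\le0$. So one output is always a bit.

**Step 2: The game.** Put $\ell=1$ for part (a) and $\ell=d$ for part (b). Let $\kappa=\alpha/(8\ell)$ and $\tau_0=\min\{\eta/2,\sqrt{\kappa/2}\}$. Choose a rational $\tau\in[\tau_0/2,\tau_0]$ and an integer $N$ with

$$N\ge\frac{18\ell}{\omega},\qquad\text{where}\quad\omega=\frac{\kappa^2\tau^2}{400}.$$

For $z\in\mathbb R^d$, define

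$$f_v(z)=(1-\kappa)[z_v]_\tau+\kappa\tau H_v(z/\tau)\in[-\tau,\tau].$$

Each node $v$ receives a group of $N$ players with actions $\pm1$. Let $X_v$ be the group's average action. For a player $i$ in group $v$, let $X^{(i)}$ be the vector $X$ computed with $a_i$ replaced by $0$, and set

$$h_i=f_v(X^{(i)}),\qquad r_i^\star=\frac12+\frac{a_ih_i}{\eta}\in[0,1].$$

The variable $h_i$ depends only on $\boldsymbol a_{-i}$. Since $v\notin\{v',v''\}$, we have $|h_i-f_v(X)|\le1/N$.

Each reward depends on at most $3N$ players, through the player's own action and at most three sums. Its expectation under a product policy is therefore computable by convolution in polynomial time.

**Step 3: A lower bound for every joint policy.** Fix any $\pi$, and define

$$z=\mathbb EX,\qquad s_v^2=\mathrm{Var}(X_v),\qquad s=\max_vs_v,\qquad e_v=z_v-\tanh\mathbb Ef_v(X).$$

Let $u_i=\mathbb E[a_i\mid\boldsymbol a_{-i}]$, so that $B_i=\frac12\mathrm{Var}(u_i)$. The best response of player $i$ has mean $\tanh\mathbb Eh_i$. Also $\eta\lambda/2=1/(1-\alpha)\ge1+\alpha$. Equation (1) and Pinsker's inequality give

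$$\eta g_i^\lambda\ge\tfrac12(\mathbb Ea_i-\tanh\mathbb Eh_i)^2-\mathrm{Cov}(a_i,h_i)+(1+\alpha)\mathrm{Var}(u_i).\tag{9}$$

We average the three terms over group $v$, writing $\mathrm{avg}$ for this average.

*First term.* The average of $\mathbb Ea_i-\tanh\mathbb Eh_i$ is within $1/N$ of $e_v$, and $|e_v|\le2$. By Jensen's inequality, the first term averages to at least $\frac12e_v^2-2/N$.

*Second term.* By (7) and Minkowski's inequality, $\|f_v(X)-f_v(z)\|_{L^2}\le s_v+4\kappa s$. Cauchy–Schwarz then gives

$$\mathrm{avg}\,\mathrm{Cov}(a_i,h_i)\le\mathrm{Cov}(X_v,f_v(X))+\frac1N\le s_v^2+4\kappa s^2+\frac1N.$$

*Third term.* The variable $W_i=X_v-a_i/N$ is a function of $\boldsymbol a_{-i}$, so $\mathrm{Cov}(u_i,W_i)=\mathrm{Cov}(a_i,W_i)$. Since $\mathrm{Var}(u_i-W_i)\ge0$,

$$\mathrm{Var}(u_i)\ge2\,\mathrm{Cov}(a_i,W_i)-\mathrm{Var}(W_i).$$

We have $\mathrm{avg}\,\mathrm{Cov}(a_i,X_v)=s_v^2$ and $\mathrm{Var}(a_i)\le1$. Hence

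$$\mathrm{avg}\,\mathrm{Cov}(a_i,W_i)\ge s_v^2-\frac1N,\qquad\mathrm{avg}\,\mathrm{Var}(W_i)\le s_v^2+\frac1{N^2}.$$

It follows that $\mathrm{avg}\,\mathrm{Var}(u_i)\ge s_v^2-3/N$.

Substituting the three bounds into (9), and using $\alpha<1$, we obtain

$$G_v:=\eta\,\mathrm{avg}\,g_i^\lambda\ \ge\ \tfrac12e_v^2+\alpha s_v^2-4\kappa s^2-\frac9N.\tag{10}$$

**Step 4: Small gaps force small fluctuations.** For part (a), take $N=\lceil18/\omega\rceil$, which is a constant. Since $\tau^2\ge\min\{\eta^2,\alpha\}/64$, the tolerance in the theorem is at most $\omega/(2\eta)$. A solution therefore has $G_v\le\omega/2$ for every $v$.

For part (b), also require $N\ge(2\eta d/\omega)^{1/\zeta}$. This is compatible with $N$ being polynomial in $d$. Since $m=dN$, a solution has

$$\sum_vG_v\le\frac{\eta(dN)^{1-\zeta}}{N}\le\frac\omega2.$$

Apply (10) directly in case (a). In case (b), sum it over $v$ and discard nonnegative terms. In both cases,

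$$\tfrac12e_v^2+\alpha s_v^2\le\omega+\tfrac\alpha2s^2\qquad\text{for every }v.$$

At a node with $s_v=s$, this gives $\alpha s^2\le2\omega$. Then $e_v^2\le4\omega$ at every node. Using $\alpha\ge8\kappa$ and $\kappa\le1/8$,

$$s^2\le\frac{\kappa\tau^2}{1600},\qquad s\le\frac{\tau}{100},\qquad|e_v|\le\frac{\kappa\tau}{10}.\tag{11}$$

**Step 5: Decoding.** From the marginals of $\pi$, compute $y$ with $\|y-z/\tau\|_\infty\le1/100$. We verify (8).

Suppose that $H_v(y)=1$ and $y_v<\frac12$. Then $z_v<0.51\tau$. For $c>0$ we have $(x-c)_+\le x^2/(4c)$. Taking $x=X_v-z_v$ and $c=\tau-z_v$ gives

$$\mathbb E[X_v]_\tau\ge z_v-\mathbb E(X_v-\tau)_+\ge z_v-s^2/\tau.$$

By (7) and (11), $\mathbb EH_v(X/\tau)\ge1-4(s/\tau+0.01)\ge0.92$. Therefore

$$\mathbb Ef_v(X)\ge(1-\kappa)z_v-s^2/\tau+0.92\kappa\tau\ge z_v+0.4\kappa\tau.$$

On $[-\tau,\tau]$ we have $|\tanh x-x|\le\tau^3/3\le\kappa\tau/6$. Thus $-e_v>0.2\kappa\tau$, contradicting (11). The second implication in (8) follows in the same way with signs reversed. So $y$ decodes to a solution of the Pure-Circuit instance. ∎

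### A.5 Proof of Theorem 5.2

**Step 1: The game.** Player 1 has reference policy $(1-p,p)$. Her reward vector is $Q^+=(0,1)$ against the opponent's actions $o$ and $o^+$. It is $Q^-=(1,0)$ against the action $o^-$. Let $P^\pm$ be her regularized best responses to $Q^\pm$.

As $p\to0$, the log-ratio of $P^+$ to $P^-$ is $\mathcal O(p)$ on the first action. It tends to $2\eta$ on the second action, which has probability $\Theta(p)$. The formulas in Appendix A.2 therefore give

$$\frac{\mathrm{KL}(P^+\|P^-)}{\mathrm{KL}(P^+\|P^-)+\mathrm{KL}(P^-\|P^+)}\longrightarrow M(2\eta)=\frac1{\eta\lambda_I}.$$

The denominator equals $\eta\langle Q^+-Q^-,P^+-P^-\rangle$. Since $\lambda>\lambda_I$, we can fix $p>0$ with

$$\lambda\,\mathrm{KL}(P^+\|P^-)>\langle Q^+-Q^-,P^+-P^-\rangle.\tag{12}$$

**Step 2: Two continuations.** Let $w\in(0,1)$ be a rational number, chosen below, and let $wT$ be an integer. The opponent plays $o$ for $wT$ rounds. He then plays either $o^+$ or $o^-$ for all remaining rounds.

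Let $q_1$ and $q_2$ be the learner's average policies in the two phases, and put $\bar q=wq_1+(1-w)q_2$. The opponent's action reveals the phase, so

$$I_1=w\,\mathrm{KL}(q_1\|\bar q)+(1-w)\,\mathrm{KL}(q_2\|\bar q).$$

Let $P_w$ be the best response to $wQ^++(1-w)Q^-$. By (1), the values of $\eta g_1^\lambda$ under the two continuations are

$$F^+(q_1,q_2)=\mathrm{KL}(\bar q\|P^+)+\eta\lambda I_1,$$
$$F^-(q_1,q_2)=\mathrm{KL}(\bar q\|P_w)-\eta w(1-w)\langle Q^+-Q^-,q_1-q_2\rangle+\eta\lambda I_1.$$

Both functions are continuous on a compact set. The function $F^+$ is nonnegative and vanishes only at $q_1=q_2=P^+$.

**Step 3: No first-phase policy is safe.** We claim that $\min_{q_2}F^-(P^+,q_2)>0$ for some rational $w$. Otherwise there is a sequence $w\to0$, with corresponding policies $q_2$, along which $F^-(P^+,q_2)\le0$. Along this sequence, $\mathrm{KL}(\bar q\|P_w)=\mathcal O(w)$. Since $P_w\to P^-$, both $\bar q$ and $q_2$ tend to $P^-$. But

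$$0\ge\frac{F^-(P^+,q_2)}{\eta w}\ge\lambda\,\mathrm{KL}(P^+\|\bar q)-(1-w)\langle Q^+-Q^-,P^+-q_2\rangle,$$

and the right side has a positive limit by (12). This proves the claim.

Fix such a $w$. The function

$$q_1\mapsto\max\Big\{\min_{q_2}F^+(q_1,q_2),\ \min_{q_2}F^-(q_1,q_2)\Big\}$$

is continuous and positive everywhere. It is therefore at least $\eta\epsilon_0$ for some $\epsilon_0>0$. After the first phase, the opponent chooses the continuation that attains this maximum. ∎

### A.6 Proof of Theorem 5.3

Since $B_i\le I_i$, it suffices to treat $C=I$. Put $\beta=\lambda_I/\lambda<1$ and $\nu=\eta\lambda_I-1$. By (3) and $\eta\le1$, we have $\nu\ge\frac12$.

If $\beta<\frac12$, output the product of the reference policies. By (1) and (5), each gap is at most $\eta/8\le\frac\eta2(1-\beta)^2$.

Otherwise, run Algorithm 1 with $\beta\eta$ in place of $\eta$ and with $\gamma_t=1/(2\sqrt T)$. The iterates remain anchored for the original $\eta$, so Lemma 4.2 applies unchanged. Let $q$ be the best response for the original $\eta$, and put $k=\mathrm{KL}(\bar\pi_i\|q)$. Lemma 4.1 for $\beta\eta$, together with (5) and Lemma 4.2, gives

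$$\begin{aligned}\beta\eta\,g_i^\lambda(\bar\pi)&=\beta\eta\,\mathbb E_t\langle Q_i^t,q-\pi_i^t\rangle-\beta D(q)+\eta\lambda_II_i\\&\le(1-\beta)D(q)+\frac{\eta^2}{2\sqrt T}-J-K(q)+(1+\nu)J\\&\le(1-\beta)D(q)+\frac{\eta^2}{2\sqrt T}-\nu k.\end{aligned}$$

The entries of $\log(q/\pi_i^{\rm ref})$ lie in an interval of length $\eta$. By Pinsker's inequality,

$$D(q)=\langle\log(q/\pi_i^{\rm ref}),q-\bar\pi_i\rangle-k\le\eta\sqrt{k/2}-k.$$

Substituting this bound and maximizing over $k\ge0$ yields

$$g_i^\lambda(\bar\pi)\le\frac{\eta(1-\beta)^2}{8\beta(1-\beta+\nu)}+\frac{\eta}{2\beta\sqrt T}\le\frac\eta4(1-\beta)^2+\frac\eta{\sqrt T}.$$

The last step uses $\beta(\frac32-\beta)\ge\frac12$ on $[\frac12,1]$. This proves the first claim.

Finally, (3) gives $\eta\lambda_I/2\ge1-\eta/3$, so

$$1-\beta=1-(1-\alpha)\frac{\eta\lambda_I}{2}\le\alpha+\frac\eta3.$$

If $\eta\le\alpha$, the gap is at most $\frac89\eta\alpha^2+\eta/\sqrt T$. This is at most $\eta\alpha^2$ once $T\ge81/\alpha^4$. In the same range $\min\{\eta,\alpha/\eta\}=\eta$, so Theorem 5.1(a) gives the matching hardness. ∎
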